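# Contextual bandits with unknown concave rewards, learned from ratings of the status quo

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual bandits with concave rewards (CBCR), a learner maximizes a concave function $f$ of its average reward vector. We study CBCR when $f$ is unknown and the only information about it is one noisy rating per round of the average accumulated so far. This average moves by $O(1/t)$ in round $t$, inside a set that is itself unknown, so the learner cannot evaluate $f$ where it likes. We show that the optimal rate $\tilde O(T^{-1/2})$ is nevertheless attainable for every Lipschitz concave $f$. The proof is a polynomial-time reduction to scalar-reward bandits that loses a factor polynomial in $\log T$ and in the number $D$ of rewards. It also gives $\tilde O(\sqrt T)$ cumulative regret, and with linear rewards it does not need to observe the reward vectors. We prove two lower bounds. The regret is $\Omega(D^2/\sqrt T)$ even for linear $f$, so the problem is strictly harder than bandit convex optimization. For quasi-concave $f$, exponentially many rounds in $D$ are needed even without noise.

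## 1 Introduction

A recommender system serves users, producers and its operator, and is judged on what they have received in total. Do et al. (2023) model this as CBCR. Each decision yields a vector of $D$ rewards, and performance is a concave function $f$ of their running average $\hat s_t$. They reduce the problem to a contextual bandit with a single reward, without restricting the policy space.

Their reduction uses a gradient of $f$, or of a smoothed version of $f$, in every round. The designer must therefore write down the trade-off between stakeholders in advance. Do et al. leave open how to elicit $f$ during learning. They also point to feedback loops, in which present payoffs depend on past allocations.

We treat both issues in one model. After each round, the learner receives a noisy *rating* of $f(\hat s_t)$. The rating may be a stakeholder's opinion of the outcome so far, or a payoff that depends on accumulated exposure. No hypothetical outcome can be submitted for evaluation, and $f$ has no parametric form.

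The difficulty is inertia. Moving $\hat s_t$ by a constant distance takes a constant fraction of all the time elapsed, so $n$ well-separated evaluations of $f$ require $e^{\Omega(n)}$ rounds. Over the whole horizon, $\hat s_t$ travels a distance of only $O(\log T)$, regardless of the dimension. This budget must pay both for exploring $f$ and for reaching its maximizer.

Our main result is that *the objective need not be known*. Any scalar bandit algorithm of the type used by Do et al. yields an algorithm for unknown $f$, with the same regret up to a factor $\mathrm{poly}(D,\log T)$ (Theorem 1). We then show that a polynomial price in $D$ is unavoidable (Theorem 3), and that the price is exponential if concavity is weakened to quasi-concavity (Theorem 4).

**Related work.** Agrawal & Devanur (2014), Agrawal et al. (2016) and Do et al. (2023) assume that $f$ is known. Berthet & Perchet (2017) allow an unknown smooth objective of the arm frequencies, but assume access to estimates of its gradient. Nesterov & Shikhman (2015) and Cutkosky (2019) optimize by querying only running averages, but use subgradients and a known feasible set. Elicitation methods such as that of Lin et al. (2022) ask about outcomes chosen by the learner.

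In stochastic bandit convex optimization, any point can be evaluated at any time. The first polynomial bound with optimal dependence on $T$ was $\tilde O(D^{16}\sqrt T)$ (Agarwal et al., 2011). The bound $\tilde O(D^{3/2}\sqrt T)$ is now known for stochastic losses (Fokkema et al., 2024) and for adversarial ones (Bakhtiari et al., 2026). These algorithms move too fast for our setting.

The closest work on inertia is that of Agarwal & Brown (2022), where an agent's choices depend on the histogram of its past choices. They observe that separated queries cost exponential time, and obtain $\tilde O(T^{3/4})$ regret for models that can be identified from a small neighborhood. Concave functions cannot be identified in this way. Tang et al. (2021) obtain $\tilde O(T^{2/3})$ regret for separable Lipschitz payoffs of a geometrically discounted history. To our knowledge, Theorem 1 is the first $\sqrt T$ guarantee for a general concave function observed only at the running average, even with no contexts and known rewards.

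## 2 Maximization of an unknown concave objective

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, and $x_+=\max(x,0)$. We assume $D\ge2$.

**Setting.** In round $t$, a context $x_t\sim P$ is drawn independently of the past. The learner picks $a_t$ in a compact set $\mathcal A\subset\mathbb R^K$ and observes $r_t\in\mathbb R^D$, whose conditional mean is $\mu(x_t)a_t$. It then observes a rating $y_t\in\mathbb R$ of $\hat s_t=\frac1t\sum_{\tau\le t}r_\tau$. None of $P,\mu,f$ is known. The set of feasible rewards is
$$\mathcal S=\big\{\mathbb E_{x\sim P}[\mu(x)\pi(x)]\ :\ \pi:\mathcal X\to\operatorname{conv}\mathcal A\big\}.$$
Under Assumption A it is convex and compact, with support function $h(w)=\mathbb E\max_a\langle w,\mu(x)a\rangle$ (Do et al., 2023, Lemma 1 and App. C).

**Assumption A.** All $\mu(x)a$ and all $r_t$ lie in a compact convex set $\mathcal K\subseteq\mathbb B$. The function $f$ is concave and 1-Lipschitz on $\mathbb R^D$, and $|f|\le1$ on $\mathcal K$.

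**Assumption B.** Given everything up to and including $r_t$, the variable $y_t-\Psi(f(\hat s_t))$ is centered and 1-subgaussian. The link $\Psi:\mathbb R\to\mathbb R$ is known, and all its difference quotients lie in $[1/\chi,1]$.

**Example 1 (Elicitation).** A stakeholder says whether the outcome so far is better than a fixed reference outcome, whose value is normalized to zero. Bradley–Terry answers satisfy Assumption B with $\chi=6$, taking $\Psi$ logistic on $[-1,1]$ and affine outside.

**Example 2 (Feedback loops).** The platform earns $y_t$ in round $t$, and the mean of this payoff is a concave function of the exposure and utility delivered so far. Here $\Psi$ is the identity.

**The learning problem.** Let $f^*=\max_{\mathcal S}f$ and $R_t=f^*-f(\hat s_t)$. For a given horizon $T$, we bound both the usual CBCR regret $R_T$ and the cumulative regret $\sum_{t\le T}R_t$. The latter is the relevant measure in Example 2.

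## 3 A reduction that does not need the objective

### 3.1 Reduction to scalar-reward contextual bandits

In each round, the reduction sends a weight $w_t\in\mathbb B$ to a scalar bandit algorithm, which then sees $x_t$, chooses $a_t$ and observes $r_t$.

**Assumption C.** For any adaptive choice of weights, with probability at least $1-\delta'$,
$$\sum_{t\le T}\Big(\max_{a\in\mathcal A}\langle w_t,\mu(x_t)a\rangle-\langle w_t,r_t\rangle\Big)\le\bar R,$$
where $\bar R\geq 0$ is known.

**Theorem 1.** *Let $\delta\in(0,1)$ and $\Lambda=\lceil\ln(40T^2/\delta)\rceil$. Under Assumptions A–C, with probability at least $1-\delta-\delta'$, Algorithm 1 (Appendix D) satisfies*
$$\max\Big\{T R_T,\ \sum_{t\le T}R_t\Big\}\le C\chi\,(D\Lambda)^{14}\big(\bar R+\sqrt{T\Lambda}\big),$$
*where $C$ is a universal constant. The reduction uses $\mathrm{poly}(D,T,\Lambda)$ arithmetic operations and evaluations of $\Psi$.*

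*Proof sketch (full proof in Appendices A–D).* We guess a level $v$ close to $f^*$ and maintain an ellipsoid meant to contain a maximizer. Starting from the current average $z_0$, we head for the center $c$ of the ellipsoid. If $c$ is feasible and $f(c)\ge v$, then
$$f((1-\alpha)z_0+\alpha c)\ge(1-\alpha)f(z_0)+\alpha v.\tag{1}$$
At full speed, $1-\alpha$ is proportional to $1/t$. So while (1) holds, the gap $v-f(\hat s_t)$ decays like $1/t$, and we keep going without exploring.

Two events can stop us. If the scalar algorithm fails to deliver rewards averaging to $c$, its weights give a hyperplane that separates $c$ from $\mathcal S$. If (1) fails by a small margin at $\bar z=(1-\alpha)z_0+\alpha c$, then every $g$ with $f(g)\ge v$ satisfies $f(\bar z+\alpha(g-c))>f(\bar z)$. Measurements very close to $\bar z$ then yield a cut near $c$, although $c$ is never visited.

Either event shrinks the ellipsoid, so there are only $\mathrm{poly}(D,\Lambda)$ stops each time $t$ doubles. Each stop can be made so short that almost all rounds are spent at full speed. Finally, a step past the point where (1) fails must be undone. We make every step a small fraction of the distance already covered. It can then be undone quickly by aiming back at $z_0$, which is known to be nearly feasible. ∎

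### 3.2 Applications: general rewards, fair ranking and hidden rewards

The scalar regret bounds of Do et al. (2023, App. G–I) use only that the weights are bounded and chosen before the action, with one exception noted below. They give the following values of $\bar R$.

| Reward model | Scalar algorithm | $\bar R$ |
|---|---|---|
| Linear, $d$ features | LinUCB | $\tilde O(dD\sqrt T)$ |
| General, $K$ arms, regression regret $R_{\rm oracle}$ | SquareCB | $\tilde O(\sqrt{KT(1+R_{\rm oracle})})$ |
| Ranking $m$ items in $\bar k$ slots, $D=m+1$, rewards divided by $\bar k+1$ | LinUCBRank | $\tilde O(d\sqrt T)$ |

The exception is that the ranking analysis assumes a positive weight on user utility. When that weight is negative, the same analysis applies with lower confidence bounds in place of upper ones. Theorem 1 thus learns a fair ranking policy without being told the measure of inequality or its trade-off against utility.

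In the linear model, the ratings can replace all other feedback.

**Corollary 2.** *Suppose that Assumptions A and B hold and that $\mu(x)a=\theta xa$, where $xa\in\mathbb R^d$, $d\ge2$, $\|xa\|\le1$ and $\|\theta\|_{\rm op}\le1$. There is an algorithm that observes only contexts and ratings and, with probability at least $1-\delta$, satisfies*
$$\max\Big\{TR_T,\ \sum_{t\le T}R_t\Big\}=O\big(\chi(d\Lambda)^{14}\sqrt{T\Lambda}\big).$$
*Neither the algorithm nor the bound depends on $D$.*

## 4 The price of inertia

Both lower bounds hold with no contexts, $r_t=a_t$ and $\Psi$ the identity, so that $\bar R=0$. The proofs are in Appendix E.

**Theorem 3.** *Let $D\ge8$, $T\ge D^4$ and $\mathcal A=\mathbb B$, with standard Gaussian rating noise. For every algorithm, some $f=\langle\theta,\cdot\rangle$ with $\|\theta\|\le1$ has*
$$\mathbb E R_T\ge \frac{D^2}{3000\sqrt T}.$$
*The same statement holds with $\frac1T\sum_{t\le T} R_t$ in place of $R_T$.*

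With unrestricted evaluations, every bounded concave function admits average regret $\tilde O(D^{3/2}/\sqrt T)$ (Fokkema et al., 2024). So linear objectives under inertia are already harder than arbitrary concave objectives without it.

Cutting-plane methods usually need only convex superlevel sets, whereas (1) uses concavity itself. The next result shows that convex superlevel sets do not suffice here.

**Theorem 4.** *Let $D$ be even and $\mathcal A=[-D^{-1/2},D^{-1/2}]^D$, with noiseless ratings. There is a family of 1-Lipschitz quasi-concave functions $\mathcal A\to[0,1]$ whose members can be identified by $D$ unrestricted evaluations, but for which the following holds. For every algorithm, some member gives, with probability at least $1-e^{-D/16}$,*
$$R_t\ge\frac1{4\sqrt D}\quad\text{for all }t<2^{D/8}.$$

## 5 Conclusion

Ratings of realized outcomes suffice to solve CBCR at the optimal rate in $T$, up to logarithms, at a polynomial price in $D$. We have not determined that polynomial. Its degree lies between 2 and 14, and our bound is too large to be useful for big catalogues. The guarantee on $R_T$ also uses the horizon, whereas the guarantees for known $f$ do not. Closing these two gaps remains open.

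## A Parameters and concentration

Set
$$U=\bar R+4\sqrt{T\Lambda},\quad N=12D^2\Lambda,\quad J=20\Lambda,\quad H=(J+2)N,\quad q=8D\Lambda,$$
$$\rho=\frac1{25Hq\Lambda^2},\qquad \nu=\frac1{512D^3},\qquad \xi=\frac{\nu}{1000D^{3/2}}.$$

Time is divided into *epochs*. An epoch consists of the rounds $t<\tau\le t'$, where $2t-1\le t'\le2t$. In Appendices A–D, $t$ and $t'$ denote the endpoints of the current epoch. Its tolerances, in increasing order, are
$$\varepsilon=\frac Ut,\qquad\eta=\frac{2\chi\varepsilon}\rho,\qquad\kappa=\frac{8\eta}\xi,\qquad\sigma=\frac{256D^{3/2}\kappa}\rho.$$
The number $\lambda=2H\sigma t$ does not depend on $t$, and
$$\chi U/\rho^2\le\lambda=O(\chi D^{14}\Lambda^{12}U).\tag{2}$$
Every epoch will have $t\ge\lambda$, so $\rho^2t\ge1$. The *deadline* of the epoch is the end of round $t'-\lceil3\rho t\rceil$.

We use the following case of Pinelis (1994, Theorem 3.5). A martingale $Z_n$ in Euclidean space, with $Z_0=0$ and increments of norm at most 2, satisfies $\mathbb P(\|Z_n\|\ge x)\le2e^{-x^2/(8n)}$.

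**Lemma 5.** *With probability at least $1-\delta'-\delta/4$, for all $\tau\le T$ and all intervals $I$ of rounds:*

*(a) $\operatorname{dist}(\hat s_\tau,\mathcal S)\le U/\tau$;*

*(b) $\sum_{i\in I}(h(w_i)-\langle w_i,r_i\rangle)\le2U$;*

*(c) $|\sum_{i\in I}(y_i-\Psi(f(\hat s_i)))|\le\sqrt{2\Lambda|I|}$.*

*Proof.* Let $\bar r_i$ be the mean of $r_i$ given everything that precedes $x_i$. Then $\bar r_i\in\mathcal S$, and Pinelis's inequality gives (a).

The summands in Assumption C lie in $[-2,2]$ and have conditional means $h(w_i)-\langle w_i,\bar r_i\rangle\ge0$. By Azuma's inequality, these means sum to at most $U$ over all rounds, and hence over any $I$. Azuma's inequality also gives $\sum_I\langle w_i,\bar r_i-r_i\rangle\le U$. This proves (b).

Part (c) is the subgaussian martingale bound. A union bound over all intervals gives a total failure probability of at most $\delta'+6T^2e^{-\Lambda}$. ∎

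We work on this event from now on. Fix a maximizer $s^*$ of $f$ on $\mathcal S$, and put
$$G=s^*+\tfrac1T\mathbb B,\qquad \mathcal S^+=\mathcal S+\varepsilon\mathbb B,\qquad h^+(w)=h(w)+\varepsilon\|w\|.$$
The set $\mathcal S^+$ has support function $h^+$. It contains $G$ and every $\hat s_\tau$ with $\tau\ge t$.

## B Steering the running average

### B.1 Legs

A *leg* starts after some round $\tau_0\geq t$ and stays within the epoch. It has an *anchor* $z=\hat s_{\tau_0}$ and a *target* $u\in2\mathbb B$. Before each round we choose a *throttle* $b_\tau\in[0,1]$ and aim for the reward $u_\tau=z+b_\tau(u-z)$. The weights start at zero and follow
$$w_{\tau+1}=\operatorname{proj}_{\mathbb B}\Big(w_\tau+\frac{u_\tau-r_\tau}{3\sqrt T}\Big).\tag{3}$$
This is the usual passage from online learning to approachability (Abernethy et al., 2011). With sums over $\tau_0<i\le\tau$, define
$$\alpha_\tau=\frac1\tau\sum b_i,\qquad Y_\tau=\sum(u_i-r_i),\qquad p_\tau=\sum b_iw_i.$$
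We call $\alpha_\tau$ the *position*. It is at most $1/2$, because $\tau\le2\tau_0$. Direct calculation gives
$$\alpha_\tau=\alpha_{\tau-1}+\frac{b_\tau-\alpha_{\tau-1}}\tau,\qquad \hat s_\tau=z+\alpha_\tau(u-z)-\frac{Y_\tau}\tau.$$

**Lemma 6.** *We have $\|Y_\tau\|\le4U+\langle p_\tau,u\rangle-h^+(p_\tau)$. The same holds if the weights and the sums $Y,p$ are reset to zero during the leg.*

*Proof.* The gradients in (3) have norm at most 3, so projected gradient ascent has regret at most $3\sqrt T\le U$ on $\mathbb B$ (Zinkevich, 2003). Using Lemma 5(b) and $t\varepsilon=U$,
$$\|Y_\tau\|\le U+\sum\langle w_i,u_i-r_i\rangle\le4U+\sum\big(\langle w_i,u_i\rangle-h^+(w_i)\big).$$
Since $z\in\mathcal S^+$, the $i$-th term is at most $b_i(\langle w_i,u\rangle-h^+(w_i))$. Sublinearity of $h^+$ finishes the proof. ∎

The leg *stalls* when $\|Y_\tau\|$ first exceeds $4U$. Its *certificate* $p=p_\tau$ then satisfies
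$$\langle p,u\rangle>h^+(p).\tag{4}$$
A leg is *interrupted* when it stalls or reaches the deadline. It then either ends at once, or resets its weights and finishes with throttle zero in every round except possibly the last. By Lemma 6, the part before the reset and the part after it each contribute an error of at most $4U+3$. Hence, throughout every leg,
$$\|\hat s_\tau-z-\alpha_\tau(u-z)\|\le10\varepsilon.\tag{5}$$

### B.2 Walks

A walk is a leg that advances for as long as $f$ stays above a given affine function $\ell$ of the position, called its *line*. It keeps an *accepted* position $\alpha$. Let $\omega(n)=10\varepsilon n+\sqrt{2\Lambda n}$. A *trial* of a position $\alpha'>\alpha$ proceeds as follows.

- **Advance** with throttle $\min(1,\alpha_{\tau-1}/\rho)$, lowered in the last round so as to land exactly on $\alpha'$. Then **pause** for $\lceil\rho^2t\rceil$ rounds with throttle $\alpha'$.
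- The trial **fails** as soon as some interval $I$ of its rounds has $\sum_{\tau\in I}(\Psi(\ell(\alpha_\tau))-y_\tau)>\omega(|I|)$. In that case, **retreat** with throttle zero, raised in the last round so as to land exactly on $\alpha$.
- If the pause ends without failure, accept $\alpha'$.

**Procedure Walk$(u,\ell,\mathrm{cap})$.**

1. Start a leg with target $u$. Play one round with throttle 1 and accept the resulting position.
2. Until a trial fails, try $\alpha'=\min((1+\rho)\alpha,\mathrm{cap})$. Stop if the cap is accepted.
3. Let $\beta$ be the smallest position whose trial has failed so far. While $\beta-\alpha>1/T$, try $(\alpha+\beta)/2$. Then stop and report a *wall*.

An interrupted walk resets its weights, retreats to the accepted position and stops. Define the *deficit*
$$\Delta(\alpha)=\ell(\alpha)-f(z+\alpha(u-z)).$$

**Lemma 7.** *Suppose that $\ell(0)\le f(z)$, that $\ell$ has slope at most 2, and that $\mathrm{cap}\in\{\rho,1\}$.*

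*(a) The final position $\alpha$ is positive and $\Delta(\alpha)\le\eta$. At a wall, $|\Delta(\alpha)|\le\eta$.*

*(b) A retreat lasts at most $3\rho t$ rounds. At most $20\Lambda\rho t$ rounds have throttle below 1. If $\mathrm{cap}=\rho$, the whole walk lasts at most $20\Lambda\rho t$ rounds.*

*(c) Over the rounds of the walk, $\sum_\tau\Delta(\alpha_\tau)_+=O(\chi\Lambda U/\rho)$.*

*Proof.* The function $\Delta$ is convex, has slope at most 5, and has $\Delta(0)\le0$. In particular, $\Delta_+$ is nondecreasing. By (5) and Lemma 5(c), the test statistic on $I$ is within $\omega(|I|)$ of
$$\sum_{\tau\in I}\big[\Psi(\ell(\alpha_\tau))-\Psi(f(z+\alpha_\tau(u-z)))\big].$$
So a failed trial has visited a position with positive deficit, and therefore $\Delta(\alpha')>0$. Moreover, if the deficit is positive throughout $I$ and $I$ does not trigger failure, then
$$\sum_{\tau\in I}\Delta(\alpha_\tau)\le2\chi\,\omega(|I|).\tag{6}$$

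(a) The first accepted position has deficit at most $5/t\le\eta$. For later ones, apply (6) to the pause. Since $\sqrt{2\Lambda/t}\le\varepsilon/2$, we get $\Delta(\alpha')\le2\chi(10\varepsilon+\varepsilon/(2\rho))\le\eta$. At a wall, $\Delta(\alpha)\ge\Delta(\beta)-5/T\ge-\eta$.

(b) Step 2 has at most $\Lambda/\rho$ trials and Step 3 has at most $\Lambda$. So there are at most $2\Lambda/\rho$ trials and $2\Lambda$ retreats. We count three kinds of rounds.

- Pauses and the landing rounds of advances take at most $6\Lambda\rho t$ rounds.
- In Step 2, any other advancing round that starts below position $\rho$ multiplies the position by at least $1+1/(4\rho t)$. There are at most $4\Lambda\rho t$ such rounds.
- A retreat, or an advance in Step 3, covers a distance of at most $\rho\alpha$, where $\alpha$ is the accepted position. It moves by at least $\alpha/(2t)$ per round until it lands, so it lasts at most $2\rho t+1\le3\rho t$ rounds. These moves total at most $9\Lambda\rho t$ rounds.

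This list includes every round with throttle below 1. If $\mathrm{cap}=\rho$, it includes every round except the first.

(c) Positions do not decrease during the advance and pause of a trial, so the rounds with positive deficit form a final interval. Apply (6) to this interval without its last round, whose deficit is at most 3. The advance and pause thus contribute at most $2\chi\omega(t)+3\le22\chi U$.

Now let $\alpha^-<\alpha^+$ be consecutive positions of an advance. Then $\alpha^+-\alpha^-\le\alpha^-/(\rho t)$. A retreat crosses this interval at speed at least $\alpha^-/(2t)$, so at most $2/\rho+2$ of its rounds end there. Each of them has deficit at most $\Delta(\alpha^+)_+$. A retreat therefore contributes at most $(2/\rho+2)\,22\chi U$. Summing over trials and retreats proves (c). ∎

## C From a wall to a cut

Consider an ellipsoid $\mathcal E=c+M\mathbb B$ with $M$ invertible. Its *core* is $c+\frac1{2D}M\mathbb B$. A *cut with normal $n\neq0$* replaces $\mathcal E$ by the smallest ellipsoid containing
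$$\{c+Md:\ \|d\|\le1,\ \langle n,d\rangle\le\|n\|/(2D)\}.\tag{7}$$
This is the shallow cut of Yudin and Nemirovski. It has a closed form (see Bland et al., 1981) and multiplies the volume by
$$\Big(\frac{D^2-1/4}{D^2-1}\Big)^{(D-1)/2}\frac{D+1/2}{D+1}\le e^{-1/(12D)}.$$
A cut is *valid* if the set (7) contains $G$.

In this appendix, the core lies in $2\mathbb B$. We are given numbers $v\le1$ and $\varphi\ge-1$, and a walk with target $c$, anchor $z_0$ and line
$$\ell(\alpha)=(1-\alpha)\varphi+\alpha v-\sigma,\qquad\text{where }\varphi\le f(z_0).\tag{8}$$
Suppose it has just reported a wall at position $\alpha$. Put
$$\bar\ell=\ell(\alpha),\qquad\bar z=(1-\alpha)z_0+\alpha c,\qquad \Phi(d)=\bar z+\frac{\alpha}{4D}Md.$$
Lemma 7(a) gives $|f(\bar z)-\bar\ell|\le\eta$. For $\|d\|\le2$, we have $\Phi(d)=(1-\alpha)z_0+\alpha c'$ for some $c'$ in the core, so $\Phi(d)\in2\mathbb B$. The closed convex set
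$$Q=\{d:\ f(\Phi(d))\ge\bar\ell-\kappa\}$$
has the origin in its interior. Let $\gamma(d)=\inf\{s>0:d\in sQ\}$ be its gauge.

### C.1 Measuring the gauge

**Procedure Probe$(d)$,** for $\|d\|\le2$.

1. Run Walk with target $\Phi(d)$, constant line $\bar\ell-\kappa$ and cap $\rho$. Suppose it ends in round $\tau$ at position $\zeta$.
2. Run a *return leg* with target $\Phi(-d)$ and throttle 1 for $\lfloor\zeta\tau\rfloor$ rounds. If interrupted, this leg ends at once.
3. Output $\hat\gamma(d)=1/\zeta$.

An interruption in either leg abandons the probe and all later probes at this wall.

**Lemma 8.** *During the first $q$ probes at a wall, every walk meets the hypotheses of Lemma 7, and $f(\hat s_\tau)\ge\bar\ell-\kappa-3\eta$ throughout every return leg. A completed probe satisfies $\gamma(d)\le(1+\xi)\hat\gamma(d)$. If $\hat\gamma(d)>1/\rho$ or $\gamma(d)\ge2/\rho$, it also satisfies $\gamma(d)\ge(1-\xi)\hat\gamma(d)$.*

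*Proof.* Suppose a probe starts within distance $e$ of $\bar z$. By (5), its walk ends within $e+10\varepsilon$ of $\Phi(\zeta d)$. After $j$ rounds of the return leg, the average is within $e+20\varepsilon$ of
$$\Phi\Big(\frac{\zeta\tau-j}{\tau+j}\,d\Big).$$
At $j=\lfloor\zeta\tau\rfloor$, this point is within $2/t\le\varepsilon$ of $\bar z$. So each probe increases $e$ by at most $21\varepsilon$, and all these errors stay below $10\varepsilon+21q\varepsilon\le\eta$. In particular, every walk starts at a point where $f\ge\bar\ell-2\eta\ge\bar\ell-\kappa$, as required.

Let $\psi(s)=f(\Phi(sd))-\bar\ell+\kappa$. This function is concave, and $\psi(0)\ge\kappa/2=4\eta/\xi$. By Lemma 7(a) and the error bound above, $\psi(\zeta)\ge-2\eta$. Hence $\psi\ge-2\eta$ on $[0,\zeta]$, which proves the claim about return legs. Concavity also gives
$$(1+\xi)\,\psi\big(\tfrac{\zeta}{1+\xi}\big)\ge\xi\psi(0)+\psi(\zeta)>0,$$
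so $\gamma(d)\le(1+\xi)/\zeta$.

Under either additional condition we have $\zeta<\rho$, so the probe's walk reported a wall and $\psi(\zeta)\le2\eta$. Then
$$(1-\xi)\,\psi\big(\tfrac{\zeta}{1-\xi}\big)\le\psi(\zeta)-\xi\psi(0)<0,$$
so $\gamma(d)\ge(1-\xi)/\zeta$. ∎

### C.2 Finding the normal

We estimate a subgradient of $\gamma$ by finite differences at a random point, an idea of Lee et al. (2018). Let $e_1,\dots,e_D$ be the standard basis, and define the vector $V(d)$ by
$$V_i(d)=\big[\gamma(d+\nu e_i)-2\gamma(d)+\gamma(d-\nu e_i)\big]/\nu\ \ge0.$$
Define $\hat V$ in the same way from $\hat\gamma$.

**Procedure Normal.**

1. Probe the $2D$ vectors $\pm e_i$. Let $e^*$ be one with the largest $\hat\gamma$.
2. Draw $2\Lambda$ independent uniform points from $e^*+[-\frac1{8D},\frac1{8D}]^D$. For each such point $d$, probe $d$ and all $d\pm\nu e_i$.
3. Let $d^*$ be the drawn point that minimizes $\|\hat V\|$. Output the vector $n$ with $n_i=[\hat\gamma(d^*+\nu e_i)-\hat\gamma(d^*)]/\nu$, or any nonzero vector if this is zero.

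This uses at most $q$ probes. Let $\Gamma=\max_{i,\pm}\gamma(\pm e_i)$. By sublinearity, $\gamma$ is $\Gamma$-Lipschitz for the $\ell_1$ norm.

Fix all coordinates of a drawn point except $d_i$. Then $V_i=F(d_i)-F(d_i-\nu)$, where $F$ is the forward difference quotient and $|F|\le\Gamma$. When we average over an interval of length $1/(4D)$, everything cancels except two end pieces of length $\nu$. Thus $\mathbb EV_i\le8D\nu\Gamma$. By Markov's inequality, with conditional probability at least $1-4^{-\Lambda}$, some drawn point satisfies
$$\|V\|\le\|V\|_1\le16D^2\nu\Gamma=\Gamma/(32D).\tag{9}$$
There are at most $T$ calls to Normal. We assume (9) for all of them, which adds at most $\delta/4$ to the failure probability.

**Lemma 9.** *If $G\subseteq\mathcal E$, $v\le f^*-1/T$, and Normal is not interrupted, then its output defines a valid cut.*

*Proof.* Write $g\in G$ as $c+Md_g$ with $\|d_g\|\le1$. Since $f(g)\ge v$,
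$$f(\Phi(4Dd_g))=f((1-\alpha)z_0+\alpha g)\ge\bar\ell+\sigma.$$
Hence $\gamma(d_g)\le1/(4D)$.

Next we show that $\Gamma$ is large enough to be measured. With $s=4\kappa/\sigma$, concavity gives
$$f(\Phi(-4Ds\,d_g))\le(1+s)(\bar\ell+\eta)-s(\bar\ell+\sigma)<\bar\ell-\kappa.$$
So $\gamma(-d_g)\ge1/(4Ds)=16\sqrt D/\rho$, and therefore $\Gamma\ge16/\rho$.

Lemma 8 now gives $\hat\gamma(e^*)\ge\Gamma/(1+\xi)>1/\rho$, and then $\gamma(e^*)\ge7\Gamma/8$. Every point probed in Step 2 is within $\ell_1$ distance $1/4$ of $e^*$. Its gauge thus lies in $[5\Gamma/8,5\Gamma/4]$ and is measured with error at most $2\xi\Gamma$. It follows that $\|\hat V-V\|\le8\sqrt D\xi\Gamma/\nu$ at every drawn point.

Let $p$ be a subgradient of $\gamma$ at $d^*$. Each $p_i$ lies between the backward and forward difference quotients, which differ by $V_i(d^*)$. By (9) and the choice of $d^*$,
$$\|n-p\|\le\|V(d^*)\|+\frac{4\sqrt D\xi\Gamma}\nu\le\frac\Gamma{32D}+\frac{20\sqrt D\xi\Gamma}\nu\le\frac\Gamma{16D}.$$

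Because $\gamma$ is sublinear, $\langle p,\cdot\rangle\le\gamma$ and $\langle p,d^*\rangle=\gamma(d^*)\ge3\Gamma/4$. Since $\|d^*\|\le9/8$, we get $\|p\|\ge2\Gamma/3$ and $\|n\|\ge\Gamma/2$. Finally,
$$\langle n,d_g\rangle\le\frac1{4D}+\frac\Gamma{16D}\le\frac\Gamma{8D}\le\frac{\|n\|}{2D}.\qquad∎$$

## D The algorithm and the proof of Theorem 1

If $T<\lambda$, the theorem follows from (2) and $R_\tau\le2$. Otherwise, let $k^*$ be the largest integer with $T2^{-k^*}\ge\lambda$, and set $t_k=\lceil T2^{k-k^*}\rceil$ for $0\le k\le k^*$. Then $\lambda\le t_0\le3\lambda$ and $t_{k^*}=T$.

The algorithm maintains a lower bound $\varphi$ on the value of $f$ at the current average.

**Algorithm 1.** Use weight zero for $t_0$ rounds, and set $\varphi=-1$. In each epoch $(t,t')=(t_k,t_{k+1})$, set $\varphi_0=\varphi$. Then, for $j=0,1,2,\dots$, set
$$v=v_j=\min\big(1,\ \varphi_0+(J-j)\lambda/t\big),\qquad\mathcal E=2\mathbb B,$$
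and perform the following *iteration* $N$ times.

1. If the core of $\mathcal E$ contains a point $c'$ with $\|c'\|>2$, cut with normal $M^\top c'$ and end the iteration.
2. Run the *main walk* Walk$(c,\ell,1)$ with the line (8). Let $\bar\ell$ be the value of $\ell$ at its final position, and set $\varphi\leftarrow\max(-1,\bar\ell-\sigma)$.
3. If it reports a wall, run Normal and cut with its output.

If any leg stalls with certificate $p$, end the iteration when that leg ends, and cut with normal $M^\top p$ instead. At the deadline, finish the interrupted leg and leave both loops. In either case, the update of $\varphi$ in Step 2 is still made. Fill the rest of the epoch with a new leg of throttle zero.

Main walks never reach their cap, since positions are at most $1/2$. So every iteration that ends before the deadline makes a cut.

All steps take polynomial time. The test in Step 1 maximizes a quadratic over a ball. It may be solved approximately, because any core point with $\|c'\|>3/2$ serves equally well in the proof below.

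**Lemma 10.** *Suppose an epoch starts with $\varphi\le f(\hat s_t)$ and $f^*-\varphi\le X/t$, where $0\le X\le J\lambda$. Then it ends with*
$$\varphi\le f(\hat s_{t'}),\qquad f^*-\varphi\le\frac{e^{1/\Lambda}X+6\lambda}{t'},\qquad\sum_{t<\tau\le t'}R_\tau=O(\Lambda\lambda).$$

*Proof.* **Step 1: $\varphi$ remains a lower bound.** An iteration that uses any rounds ends with a main walk, a probe's walk or a return leg. By (5) and Lemmas 7(a) and 8, in each case it ends with
$$f(\hat s_\tau)\ge\bar\ell-\kappa-3\eta\ge\bar\ell-\sigma+4\varepsilon.$$
Also $f(\hat s_\tau)\ge-1$. By induction, every main walk satisfies (8) and the hypotheses of Lemma 7. The last retreat finishes within the epoch by Lemma 7(b). The final leg moves the average by at most $4\varepsilon$, by Lemma 6. So $\varphi\le f(\hat s_{t'})$.

**Step 2: cuts are valid when $v\le f^*-1/T$.** Assume inductively that $G\subseteq\mathcal E$. Cuts produced by Normal are valid by Lemma 9. For the other cuts, it suffices to find a core point $c'$ such that
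$$\langle p,g\rangle<\langle p,c'\rangle\quad\text{for all }g\in G,$$
where $M^\top p$ is the normal. Indeed, this gives $\langle M^\top p,d_g\rangle<\|M^\top p\|/(2D)$.

For the cut in Step 1 of the iteration, the inequality holds with $p=c'$, because $G\subseteq\frac32\mathbb B$. After a stall, the target is a convex combination of $z_0\in\mathcal S^+$ and a core point $c'$. Then (4) forces $\langle p,c'\rangle>h^+(p)$, and the inequality follows from $G\subseteq\mathcal S^+$.

**Step 3: the levels stay close to $f^*$.** After $N$ cuts, the ellipsoid has volume at most $e^{-D\Lambda}\operatorname{vol}(2\mathbb B)<\operatorname{vol}(G)$. So the algorithm can move on from $v_j$ only if $v_j>f^*-1/T$. Since $v_0\ge f^*$, every level used is at least
$$v_*:=f^*-2\lambda/t.$$
Moreover, $\varphi_0\le f(\hat s_t)\le f^*+\varepsilon$, so $v_{J+1}\le f^*-1/T$. The epoch therefore has at most $(J+2)N=H$ iterations.

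**Step 4: almost all rounds are at full speed.** Call a round *idle* unless it belongs to a main walk and has throttle 1. A return leg lasts at most $2\rho t$ rounds. By Lemma 7(b), the number of idle rounds in the epoch is at most
$$H\big[(q+1)\,20\Lambda\rho t+2q\rho t\big]+4\rho t\le25Hq\Lambda\rho t=t/\Lambda.$$
Consider a main walk over rounds $(\tau_0,\tau_1]$, with $W$ idle rounds and final position $\alpha$. We have $\tau_1(1-\alpha)=\tau_0+\sum(1-b_i)\le\tau_0+W$, so
$$(1-\alpha)\,\tau_1/\tau_0\le e^{W/t}.$$
Any other leg, of length $W$, has $\tau_1/\tau_0\le e^{W/t}$. Multiplying over all legs gives
$$\prod_{\text{main walks}}(1-\alpha)\le e^{1/\Lambda}\,t/t'.\tag{10}$$

**Step 5: the gap contracts.** Since $v\ge v_*$, each update of $\varphi$ satisfies
$$(v_*-\varphi_{\rm new})_+\le(1-\alpha)(v_*-\varphi)_++2\sigma.\tag{11}$$
There are at most $H$ updates, and $2H\sigma=\lambda/t$. By (10), the epoch ends with
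$$f^*-\varphi\le\frac{3\lambda}t+\frac{e^{1/\Lambda}X}{t'}\le\frac{e^{1/\Lambda}X+6\lambda}{t'}.$$

**Step 6: cumulative regret.** By (11), $\varphi\ge f^*-(J+3)\lambda/t$ throughout the epoch. Hence every line used in a walk, and every value $\bar\ell-\sigma$, is at least $f^*-(J+4)\lambda/t$.

In return legs and in the final leg, $f(\hat s_\tau)\ge\bar\ell-\sigma$. In a walk, $f(\hat s_\tau)$ is at least the value of the line minus $\Delta(\alpha_\tau)_++10\varepsilon$. There are at most $H(q+1)$ walks, so Lemma 7(c) and (2) give
$$\sum_{t<\tau\le t'}R_\tau\le(J+4)\lambda+10U+O(Hq\chi\Lambda U/\rho)=O(\Lambda\lambda).\qquad∎$$

*Proof of Theorem 1.* The first epoch meets the hypothesis of Lemma 10 with $X_0=6\lambda$. Put $X_{k+1}=e^{1/\Lambda}X_k+6\lambda$. Since $k^*+1\le\Lambda$, we have $X_k\le6e\Lambda\lambda\le J\lambda$ for all $k\le k^*$. So the lemma applies to every epoch. It gives $TR_T\le J\lambda$ and
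$$\sum_{\tau\le T}R_\tau\le2t_0+O(\Lambda^2\lambda)=O(\Lambda^2\lambda).$$
Substituting (2) completes the proof. ∎

## E Remaining proofs

### E.1 Proof of Corollary 2

Run Algorithm 1 in dimension $d$, with the observed features $x_\tau a_\tau$ as rewards and with objective $\tilde f(z)=f(\theta z)$. This problem satisfies Assumption A and has optimal value $f^*$. Choosing $a_\tau$ to maximize $\langle w_\tau,x_\tau a\rangle$ gives $\bar R=0$.

Let $z_\tau$ be the average of the features. By Pinelis's inequality, with probability at least $1-\delta/4$,
$$|f(\hat s_\tau)-\tilde f(z_\tau)|\le\|\hat s_\tau-\theta z_\tau\|\le\sqrt{8\Lambda/\tau}\quad\text{for all }\tau\le T.\tag{12}$$
The proof of Theorem 1 uses the ratings only through Lemma 5(c), on intervals $I$ inside an epoch. On such an interval $|I|\le\tau$ for every $\tau\in I$, so the noise bound and (12) give
$$\Big|\sum_{\tau\in I}\big(y_\tau-\Psi(\tilde f(z_\tau))\big)\Big|\le3\sqrt{2\Lambda|I|}.$$
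The proof therefore applies with ratings $y_\tau/3$, link $\Psi/3$ and parameter $3\chi$. Inequality (12) transfers its conclusion from $\tilde f(z_\tau)$ to $f(\hat s_\tau)$. ∎

### E.2 Proof of Theorem 3

We first show that every trajectory stays close to a subspace of dimension $k=\lfloor D/8\rfloor$. Put $n_j=\lceil T(j/k)^3\rceil$, and let $L$ be the span of $\hat s_{n_1},\dots,\hat s_{n_k}$. If $n_{j-1}<t<n_j$, then $n_j-t\le3Tj^2/k^3$. So there are at most $3Tj^2/k^3$ such rounds, and each satisfies
$$\|\hat s_t-\hat s_{n_j}\|\le2(n_j-t)/n_j\le6/j.$$
Let $\lambda_1\ge\dots\ge\lambda_D$ be the eigenvalues of $\Sigma=\sum_{t\le T}\hat s_t\hat s_t^\top$. Then
$$\sum_{i>k}\lambda_i\le\sum_{t\le T}\operatorname{dist}(\hat s_t,L)^2\le108\,T/k^2.$$

Draw $\theta\sim\mathcal N(0,s^2I)$ with $s^2=k^3/(108T)$. After $T$ rounds, the posterior is Gaussian with covariance $(s^{-2}I+\Sigma)^{-1}$. Its mean $\hat\theta$ therefore satisfies
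$$\mathbb E\|\hat\theta\|^2=s^2\,\mathbb E\sum_i\frac{s^2\lambda_i}{1+s^2\lambda_i}\le2ks^2\le\frac{Ds^2}4.$$
For every $t\le T$, it follows that $\mathbb E\langle\theta,\hat s_t\rangle=\mathbb E\langle\hat\theta,\hat s_t\rangle\le s\sqrt D/2$. On the other hand,
$$\mathbb Ef^*=\mathbb E\|\theta\|\ge\mathbb E\|\theta\|_1/\sqrt D\ge0.79\,s\sqrt D.$$

It remains to discard the event $\|\theta\|>1$. Since $R_t\le2\|\theta\|$, this event contributes at most $2\mathbb E\|\theta\|^2=2s^2D$ to $\mathbb ER_t$. This is at most $0.01\,s\sqrt D$, because $T\ge D^4$. Using $k\ge D/16$, we obtain
$$\mathbb E\big[R_t\mathbf 1_{\|\theta\|\le1}\big]\ge\frac{s\sqrt D}4\ge\frac{D^2}{3000\sqrt T}\quad\text{for every }t\le T.$$
Both claims follow. ∎

### E.3 Proof of Theorem 4

The construction adapts the nested faces of a cube used in convex body chasing (Friedman & Linial, 1993). For $\theta\in\{\pm1\}^D$, let
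$$f_\theta(z)=\frac1{2D^{3/2}}\min_{1\le i\le D}\Big[i-1+2D\big(\sqrt D\,\theta_iz_i-\tfrac12\big)_+\Big].$$
Each bracket is monotone in a single coordinate and is $2D^{3/2}$-Lipschitz. So $f_\theta$ is quasi-concave and 1-Lipschitz. Its maximum on $\mathcal A$ is $1/(2\sqrt D)$, attained at $\theta/\sqrt D$. Given $\theta_1,\dots,\theta_{j-1}$, its value at $(\theta_1,\dots,\theta_{j-1},1,0,\dots,0)/\sqrt D$ reveals $\theta_j$. Thus $D$ unrestricted evaluations identify $\theta$.

Let $\iota(z)$ be the first index $i$ with $\sqrt D\theta_iz_i\le1/2$, or $D+1$ if there is none. If $\iota(z)=j\le D$, then the $j$-th bracket equals $j-1$ and all later brackets are larger. In that case $f_\theta(z)$ depends only on $z$ and $\theta_1,\dots,\theta_j$, and it is at most $(j-1)/(2D^{3/2})$.

Draw $\theta$ uniformly and fix the algorithm's random seed. Let $\tau_j$ be the first round with $\iota(\hat s_t)>j$. The ratings before $\tau_j$ depend only on $\theta_1,\dots,\theta_j$. Hence so do $\tau_j$ and $\hat s_{\tau_j}$.

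Given $\theta_1,\dots,\theta_j$, with probability at least $1/2$, either $\tau_j=\infty$ or $\theta_{j+1}\hat s_{\tau_j,j+1}\le0$. In the second case, for every $t\ge\tau_j$,
$$\sqrt D\,\theta_{j+1}\hat s_{t,j+1}\le(t-\tau_j)/t.$$
In both cases, $\tau_{j+1}\ge2\tau_j$.

By Azuma's inequality, with probability at least $1-e^{-D/16}$, this event occurs for at least $D/8$ of the indices $j\le D/2$. Then $\tau_{D/2+1}\ge2^{D/8}$. Before that round, $f_\theta(\hat s_t)\le1/(4\sqrt D)$, so $R_t\ge1/(4\sqrt D)$. Averaging over the seed and choosing the worst $\theta$ completes the proof. ∎
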